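# Early Stopping Beats Minimization in the Total Variation Based Wavelet Shrinkage Model for Piecewise Constant Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid model of Zeng, Li and Ng is solved by alternating total variation denoising and wavelet shrinkage. We ask whether its minimizer is a better denoiser than the iterates that lead to it. We consider periodic piecewise constant images with uniformly $C^2$, separated edges, Gaussian white noise of level $\varepsilon$, and compactly supported Hölder continuous wavelets. Up to logarithms, and with the best deterministic parameters for each, the worst-case mean squared error is $\varepsilon^{8/7}$ for the minimizer and $\varepsilon^{5/4}$ for the first iterate started from zero. Both exponents are sharp, and any fixed number of iterations also achieves $\varepsilon^{5/4}$. If a low-contrast texture of $K$ wavelets is added, with $\varepsilon^{-3/4}\le K\le\varepsilon^{-1}$, these iterates are minimax and the minimizer loses a factor of at least $(K\varepsilon)^{-6/7}$, again up to logarithms.

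**AMS subject classifications:** 62G05, 49Q20, 42C40, 90C25

**Key words:** Alternating minimization, early stopping, risk bounds, total variation, wavelet shrinkage.

## 1 Introduction

A denoising method has to locate the edges of an image and also keep their contrast. Let $\Omega$ be the unit square with periodic boundary conditions, and suppose that an image $u\in L^2(\Omega)$ is observed as
$$f=u+b, \tag{1.1}$$
where $b$ is Gaussian white noise of level $\varepsilon$, truncated at a very fine scale.

Two classical estimators of $u$ are the soft shrinkage $Sf$, with threshold $\alpha$, in an orthonormal wavelet basis $\mathcal D$ [7], and the Rudin-Osher-Fatemi (ROF) solution [14]
$$Tf=\arg\min_w \tfrac12\|f-w\|_2^2+\beta\,TV(w).$$
Zeng, Li and Ng [17] combined them. Their starting point was a procedure in three steps: extract a cartoon with $T$, shrink the residual with $S$, and add the two results. This led them to the model
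$$\min_{w,r}\ \tfrac12\|f-r-w\|_2^2+\alpha\sum_{\varphi\in\mathcal D}|\langle r,\varphi\rangle|+\beta\,TV(w), \tag{1.2}$$
whose output is $u^*=w^*+r^*$, and to the algorithm
$$w_n=T(f-r_{n-1}),\qquad r_n=S(f-w_n),\qquad u_n=w_n+r_n. \tag{1.3}$$
They proved that $u_n\to u^*$ strongly, and they used ten iterations in their experiments. We always take $r_0=0$, so that $u_1$ is the original three-step procedure.

The aim of this paper is to decide whether anything is gained in passing from $u_1$ to $u^*$. Let $\mathcal R_K$ be the worst-case mean squared error over the class of Section 2.1. Its images are piecewise constant with smooth separated edges, plus a texture of at most $K\le1/\varepsilon$ wavelets and of amplitude at most $\varepsilon^{1/4}$. For compactly supported Hölder wavelets and deterministic parameters we prove, up to powers of $\log(1/\varepsilon)$, that
$$\inf_{\alpha,\beta}\mathcal R_K(u_1)\asymp\varepsilon^{5/4}+K\varepsilon^2,\qquad \inf_{\alpha,\beta}\mathcal R_K(u^*)\gtrsim\varepsilon^{8/7}(K+1)^{1/7}. \tag{1.4}$$
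The second bound is attained for $K=0$. Thus minimization loses a power of $\varepsilon$, and retuning the parameters cannot recover it.

The reason is as follows. The ROF step locates an edge to within about $\varepsilon^{4/3}\beta^{-1/3}$ and changes the gray levels by about $\beta$. The shrinkage step reduces the squared error caused by this change from $\beta^2$ to $\varepsilon\beta$. An early iterate can therefore use a large $\beta$ together with a small $\alpha$. The minimizer cannot: once $\beta/\alpha$ exceeds a multiple of $\log(1/\varepsilon)$, it is plain wavelet shrinkage.

Let us compare (1.4) with earlier results. For total variation estimators on bounded variation classes, the known risk bounds are of order $\varepsilon$ up to logarithms [6, 9]. Chatterjee and Goswami [5] and Zhang [18] obtained faster sharp rates for the anisotropic total variation on a grid and images made of axis-parallel rectangles. These works do not treat (1.2) or (1.3). For $C^2$ edges without texture the minimax rate is $\varepsilon^{4/3}$, which geometric methods attain up to logarithms [8, 10]. So we claim minimax optimality only when $K\ge\varepsilon^{-3/4}$.

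Recovering lost signal from a residual goes back to Tukey's twicing [16], and versions for total variation appear in [3, 12]. Stopping an iteration before it fits the noise is also classical. Here, in contrast, the limit is itself a regularized estimator, and an iterate beats it for every choice of its parameters.

Several of our tools are borrowed. Stretching the coordinates to estimate the noise is the device of [18]. The power $4/3$ is known from minimizing curves in white noise; see [13] and its references. Level set arguments for the ROF model are developed in [4], Lemma 2.1 is a Kato-type inequality of the kind used in [2], and Section 4.2 uses Assouad's method [15].

Section 2 fixes the setting. Section 3 bounds the risk of the iterates. Section 4 proves the lower bounds for the first iterate and for the minimizer. Section 5 concludes.

## 2 Preliminaries and discussions

### 2.1 Wavelets, noise and images

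Let $\Omega=\mathbb R^2/\mathbb Z^2$. Let $\mathcal D$ be the periodized tensor product basis generated by a compactly supported orthonormal scaling function and wavelet, both Hölder continuous with exponent $\theta\in(0,1]$. Every Daubechies basis other than the Haar basis qualifies.

The basis consists of the constant $1$ and, for $j\ge0$, a set $\mathcal W_j$ of $3\cdot4^j$ wavelets of *scale* $2^{-j}$. These have mean zero and are supported in boundedly overlapping squares of side $C2^{-j}$. They are bounded by $C2^j$ and have Hölder seminorm at most $C2^{j(1+\theta)}$. Write $g_\varphi=\langle g,\varphi\rangle$. These properties and the Poincaré inequality give
$$\sum_{\varphi\in\mathcal W_j}|g_\varphi|\le C\,TV(g),\qquad \max_{\varphi\in\mathcal W_j}|g_\varphi|\le C2^{-j}\|g\|_\infty. \tag{2.1}$$

Put $J=\lceil3\log_2(1/\varepsilon)\rceil$. Let $\mathcal D_J$ consist of the constant and the levels $j<J$, and let $Q_J$ be the projection onto its span. By (2.1),
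$$\|g-Q_Jg\|_2^2\le C\varepsilon^3\|g\|_\infty TV(g). \tag{2.2}$$
The noise is $b=\varepsilon\sum_{\varphi\in\mathcal D_J}\xi_\varphi\varphi$, with independent standard normal $\xi_\varphi$.

Fix $0<\rho\le1/20$. Let $\Gamma$ be a possibly empty union of disjoint closed $C^2$ curves with reach at least $2\rho$. This means that each point with $d(x):=\operatorname{dist}(x,\Gamma)<2\rho$ has a unique nearest point on $\Gamma$. A *cartoon* is a function $u_c:\Omega\to[0,1]$ that is constant on each component of $\Omega\setminus\Gamma$ for some such $\Gamma$. The curvature, the length and the number of components are bounded in terms of $\rho$, and the length of each curve is bounded below.

For an integer $0\le K\le1/\varepsilon$, let $\mathcal U_K$ be the set of images $u=u_c+u_t$, where $u_c$ is a cartoon, $u_t$ has at most $K$ nonzero coefficients, and $\|u_t\|_\infty\le\varepsilon^{1/4}$. Define
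$$\mathcal R_K(\hat u)=\sup_{u\in\mathcal U_K}\mathbb E\|\hat u-u\|_2^2.$$

The parameters $\alpha\in(0,\infty]$ and $\beta\in(0,\infty)$ may depend on $\varepsilon$ and on the class, but not on $u$ or $f$. The positive constants $c,C$ depend only on $\rho$ and $\mathcal D$. Throughout, $\varepsilon$ is sufficiently small, and $o(\cdot)$ is uniform in all other parameters.

### 2.2 Basic properties of the ROF map

We use the standard calculus of $BV$ functions [1], and write $\operatorname{Per}(F)=TV(1_F)$. The solution $w=Tg$ is characterized by the following condition on $v=g-w$:
$$\langle v,y\rangle\le\beta\,TV(y)\quad\text{for all }y\in BV(\Omega),\qquad \langle v,w\rangle=\beta\,TV(w). \tag{2.3}$$
Hence $v=-\beta\operatorname{div}z$ for some field with $|z|\le1$. The maps $T$ and $I-T$ are odd and firmly nonexpansive.

By the coarea formula, $\langle v,1_F\rangle=\beta\operatorname{Per}(F)$ for almost every level set $F=\{w>s\}$. By lower semicontinuity this holds for every $s$. For Lipschitz $\eta\ge0$, mollifying $y$ gives
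$$\langle v,\eta y\rangle\le\beta\int\eta\,|Dy|+\beta\int y\,z\cdot\nabla\eta. \tag{2.4}$$
Equality holds when $y$ is the indicator of a level set of $w$. To see this, add the inequalities for $\eta$ and $\|\eta\|_\infty-\eta$.

From now on $\tau=1/20$ and $\Pi s=\min\{\max\{s,0\},1\}$.

**Lemma 2.1.** *Let $w=Tg$ and $w'=Tg'$ have fields $z,z'$, and put $\psi=(|\Pi w-\Pi w'|-\tau)_+$.*

*(i) If $\eta\ge0$ is Lipschitz and $|g-g'|\le\tau/2$ on $\{\eta>0\}$, then*
$$\tau\int\eta\psi\le2\beta\int\psi\,|\nabla\eta\cdot(z-z')|.$$

*(ii) If $|g-g'|\le\tau/2$ on a ball $B_R(x_0)$ with $R<1/2$, then $\int_{B_{R/2}(x_0)}\psi\le2e^{-\tau R/(16\beta)}$.*

*Proof.* Let $F=\{w>s+\tau\}$, $F'=\{w'>s\}$ and $D_s=F\setminus F'$. Then
$$1_{D_s}=1_F-1_{F\cap F'}=1_{F\cup F'}-1_{F'}.$$
Apply (2.4) for $v$ to the first expression and for $v'$ to the second. Since $|D1_{F\cup F'}|+|D1_{F\cap F'}|\le|D1_F|+|D1_{F'}|$, we obtain
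$$\langle v'-v,\eta1_{D_s}\rangle\le\beta\int_{D_s}(z'-z)\cdot\nabla\eta.$$
On $D_s\cap\{\eta>0\}$ we have $v'-v\ge\tau/2$. Also $\int_0^{1-\tau}1_{D_s}\,ds=(\Pi w-\Pi w'-\tau)_+$. Integrating in $s$ and adding the symmetric inequality proves (i).

For (ii), take $\lambda=8\beta/\tau$ and $\eta=(e^{-|x-x_0|/\lambda}-e^{-R/\lambda})_+$. Then $|\nabla\eta|\le(\eta+e^{-R/\lambda})/\lambda$, so (i) gives $\int\eta\psi\le e^{-R/\lambda}$. Hence $\int_{B_R}e^{-|x-x_0|/\lambda}\psi\le2e^{-R/\lambda}$, and (ii) follows. □

### 2.3 Characterization of the minimizer

A pair $(r^*,w^*)$ solves (1.2) exactly when $v=f-r^*-w^*$ satisfies (2.3) with $w=w^*$, together with
$$|v_\varphi|\le\alpha,\qquad v_\varphi=\alpha\operatorname{sign}r^*_\varphi\quad\text{whenever }r^*_\varphi\ne0. \tag{2.5}$$
Thus $v$ is the projection of $f$ onto the symmetric closed convex set defined by the inequalities in (2.3) and (2.5). In particular, $v$ and $u^*$ are unique, and they are odd, $1$-Lipschitz functions of $f$. Our arguments apply to any choice of $(r^*,w^*)$. For $\alpha=\infty$ we have $u^*=Tf$.

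By induction, $u_n$ is a $4n$-Lipschitz function of $f$ that vanishes at $0$. Since $\mathbb E\|f\|_2^4\le C\varepsilon^{-8}$, an event of probability $\varepsilon^{20}$ contributes at most $Cn^2\varepsilon^6$ to its risk.

**Remark 2.1.** On $\mathcal U_K$ we have $\|f-Q_Jf\|_2\le C\varepsilon^{3/2}$. By the Lipschitz bounds, all our theorems remain true if only the noisy coefficients $Q_Jf$ are observed.

## 3 Risk of the alternating minimization iterates

In this section $\varepsilon J^3\le\beta\le1$, and $u_c$ is a fixed cartoon with edge set $\Gamma$.

### 3.1 The noise near an edge

On $\{d<\rho\}$, let $\nu$ be the unit normal at the nearest point of $\Gamma$. Its sign will not matter. Let $\chi$ equal $1$ on $[0,\rho/4]$, vanish on $[\rho/2,\infty]$, and be affine in between. Put
$$N(y)=\int\chi(d)\,|\nu\cdot Dy|\le TV(y).$$

**Lemma 3.1.** *Let $\gamma=C_0J^2(\varepsilon/\beta)^{4/3}$, with $C_0$ a suitable constant. There is an event $\mathcal G$ of probability at least $1-\varepsilon^{20}$ on which $\max|b_\varphi|\le4\varepsilon\sqrt J$ and $b=b_0+b_1$, where $\|b_0\|_\infty\le\beta/J$ and*
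$$2|\langle b_1,y\rangle|\le\beta\big[(1+\gamma)TV(y)-N(y)\big]\qquad\text{for all }y\in BV(\Omega). \tag{3.1}$$

*Proof.* Let $A=\lceil(\beta/\varepsilon)^{2/3}/J\rceil$. We use two kinds of cells $U=\Phi((0,1)^2)$, each with a subset $U'$.

- For each component of $\Gamma$, parametrized at constant speed by $\Gamma(s)$, and each integer $-A\le i<A$, take $\Phi(s,s')=\Gamma(s)+\rho A^{-1}(i+s')\nu(s)$ and $U'=U$. These thin cells tile $\{d<\rho\}$ and have $|U|\asymp1/A$.
- From a fixed grid of squares of diameter less than $\rho/2$, take those meeting $\{d\ge\rho\}$, with $\Phi$ affine and $U'=U\cap\{d\ge\rho\}$. These cells lie in $\{d>\rho/2\}$.

The sets $U'$ partition $\Omega$ up to a null set, and the Jacobian $\mathcal J$ of $\Phi$ is comparable to $|U|$. Put $B=\mathcal J\cdot(b1_{U'})\circ\Phi$. Each Haar coefficient of $B$ on the unit square, including its mean, is a centered Gaussian variable of variance at most $C\varepsilon^2|U|$.

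Let $\mathcal G$ be the event that all $b_\varphi$, and all these Haar coefficients at levels below $J$, lie within $4\sqrt J$ standard deviations. Its complement has probability at most $CA4^Je^{-8J}\le\varepsilon^{20}$. On $\mathcal G$ we have $\|b\|_\infty\le C\varepsilon\sqrt J\,2^J$. Therefore the Haar coefficients of $B$ at every level $j$ are at most
$$C\varepsilon\sqrt{J|U|}\,\min\{1,2^{J-j}\}.$$

Let $b_U=(\int B)\,1_U/(\mathcal J\circ\Phi^{-1})$. The first estimate in (2.1) also holds for the Haar basis of the square. Summing over the levels gives, for smooth $y$,
$$|\langle b1_{U'}-b_U,y\rangle|\le C\varepsilon J^{3/2}|U|^{1/2}\int_{(0,1)^2}|\nabla(y\circ\Phi)|.$$
For a thin cell the right side is at most
$$C\varepsilon J^{3/2}\int_U\big(A^{1/2}|\nu^\perp\cdot\nabla y|+A^{-1/2}|\nu\cdot\nabla y|\big).$$

Set $b_0=\sum_Ub_U$, so that $\|b_0\|_\infty\le C\varepsilon\sqrt{JA}\le\beta/J$. With $\gamma_0=J^2(\varepsilon/\beta)^{4/3}\le J^{-2}$, summation over the cells yields
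$$2|\langle b_1,y\rangle|\le C\beta\int_{d<\rho/2}\big(\sqrt{\gamma_0}\,|\nu^\perp\cdot\nabla y|+\gamma_0|\nu\cdot\nabla y|\big)+C\beta\sqrt{\gamma_0}\int_{d\ge\rho/2}|\nabla y|. \tag{3.2}$$
For $a\in\mathbb R^2$, the Cauchy-Schwarz inequality gives
$$C\sqrt{\gamma_0}\,|a_1|+(1+C\gamma_0)|a_2|\le(1+C_0\gamma_0)|a|.$$
Since also $C\sqrt{\gamma_0}\le1/2$, we obtain (3.1) for smooth $y$. Mollification and the lower semicontinuity of $N$ extend it to $BV$. □

### 3.2 The cartoon step

The next lemma holds on $\mathcal G$ for all admissible $g$ at once. Thus $g$ may depend on the noise.

**Lemma 3.2.** *Let $m\ge0$ and $0\le\delta\le\beta\gamma$. Suppose that $-m\le g\le1+m$, and that $|g-u_c|\le m$ on $\{d>\delta\}$. Put $w=T(g+b)$ and $m'=m+C_1\beta$, with $C_1\ge1$ a suitable constant. On $\mathcal G$ the following hold.*

*(i) We have $-m'\le w\le1+m'$, and every level set $F=\{w>s\}$ satisfies*
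$$\tfrac14\beta\operatorname{Per}(F)\le\int_F(g+b_0-w). \tag{3.3}$$

*(ii) For $t>0$ and $2\delta\le H\le\rho/4$, the set $G_t=\{|w-u_c|>m'+t\}$ satisfies*
$$|G_t|\le C(\delta+\beta\gamma/t),\qquad |G_t\cap\{d>H\}|\le Ce^{-tH/(4\beta\gamma)}.$$

*Proof.* Let $v=g+b-w$. Since $\gamma\le1/2$, (3.1) gives $\langle b_1,1_F\rangle\le\frac34\beta\operatorname{Per}(F)$. Together with $\langle v,1_F\rangle=\beta\operatorname{Per}(F)$, this proves (3.3). For $s=1+m'$ the integrand in (3.3) is negative, so $|F|=0$. The lower bound on $w$ follows on replacing $(u_c,g,b,w)$ by $(1-u_c,1-g,-b,1-w)$.

For (ii), let $V$ be a component of $\Omega\setminus\Gamma$, with gray level $c_V$. By the same symmetry it suffices to estimate $F\cap V$ for $F=\{w>c_V+m'+t\}$. Let $k=1_V\tilde k(d)$, where $\tilde k$ is Lipschitz, nondecreasing, zero on $[0,\delta]$ and constant on $[\rho/4,\infty]$. Put
$$y=k1_F,\qquad W=\int_F|\nabla k|,\qquad X=TV(y)-2W.$$
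We have $TV(y)=\int k|D1_F|+W$. The equality case of (2.4) therefore gives $\langle v,y\rangle\ge\beta X$.

The gradient of $k$ is normal and is supported where $\chi(d)=1$. Also $\operatorname{div}(\chi(d)\nabla d)$ is bounded on $V$, by $C'$ say. Hence
$$N(y)\ge W+\int_F\operatorname{div}\big(k\chi(d)\nabla d\big)\ge2W-C'\!\int y.$$
In particular $X\ge-C'\int y$, and (3.1) gives
$$\langle b_1,y\rangle\le\tfrac\beta2(1+\gamma)X+\beta\gamma W+\tfrac12C'\beta\int y\le\beta X+\beta\gamma W+C'\beta\int y.$$
On $\{y>0\}$ we have $g+b_0-w\le-t-(C_1-1)\beta$. Take $C_1=C'+1$ and compare with $\langle v,y\rangle\ge\beta X$. This gives
$$t\int_Fk\le\beta\gamma\int_F|\nabla k|. \tag{3.4}$$

First choose $\tilde k=\min\{(d-\delta)_+/h,1\}$ and let $h\to0$. Then $|F\cap V\cap\{d>\delta\}|\le C\beta\gamma/t$, which proves the first estimate.

Next choose $h=2\beta\gamma/t$ and $\tilde k=\exp(\min\{(d-\delta)_+,H-\delta\}/h)-1$. Then $|\nabla k|\le(k+1)/h$, so (3.4) implies $\int_Fk\le1$. Hence $|F\cap V\cap\{d>H\}|\le2e^{-(H-\delta)/h}$, which proves the second. □

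**Corollary 3.1.** *If $\delta=0$ in Lemma 3.2, then $u_c-w=p+q$ with*
$$\|p\|_\infty\le m',\qquad \|q\|_2^2\le C\beta\gamma.$$
*If also $\gamma\le\beta$, then $TV(p)\le Cm'^2/\beta$.*

*Proof.* Let $p$ be the truncation of $u_c-w$ to $[-m',m']$. Then $|q|\le1$ and $\|q\|_2^2=\int_0^12t|G_t|\,dt\le C\beta\gamma$.

If $\gamma\le\beta$, it follows that $\|g+b_0-w\|_{L^1}\le Cm'$. By (3.3), every level set of $w$ then has perimeter at most $Cm'/\beta$. For $|s|<m'$ the same bound holds for
$$\{p<s\}=\bigcup_V\big(V\cap\{w>c_V-s\}\big).$$
The coarea formula finishes the proof. □

### 3.3 The upper bound

**Theorem 3.1.** *Let $\alpha=4\varepsilon\sqrt J$ and $\beta=\varepsilon^{1/4}$. For $1\le n\le1/\varepsilon$,*
$$\mathcal R_K(u_n)\le Cn^4J^2\big(\varepsilon^{5/4}+K\varepsilon^2\big).$$

*Proof.* By Section 2.3 it suffices to work on $\mathcal G$. Here $\gamma=C_0J^2\varepsilon\le\beta$. Define
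$$e(y)=\Big(\sum_{\varphi\in\mathcal D}\min\{|y_\varphi|,2\alpha\}^2\Big)^{1/2}.$$
This functional is subadditive, and $e(y)\le\|y\|_2$. Since $|b_\varphi|\le\alpha$, the usual coefficientwise estimate for soft shrinkage [7] gives
$$\|S(y+b)-y\|_2\le e(y). \tag{3.5}$$

We construct functions $\pi_n$ and numbers $a_n$ such that
$$\|r_n-\pi_n\|_2\le a_n,\qquad \|u_t-\pi_n\|_\infty\le m_n:=(1+nC_1)\beta.$$
Start with $\pi_0=0$ and $a_0=0$. Given $\pi_{n-1}$, put $\hat w=T(f-\pi_{n-1})$, so that $\|w_n-\hat w\|_2\le a_{n-1}$. Corollary 3.1, with $g=u_c+u_t-\pi_{n-1}$, gives $u_c-\hat w=p_n+q_n$, where
$$\|p_n\|_\infty\le m_n,\qquad TV(p_n)\le Cn^2\beta,\qquad \|q_n\|_2^2\le CJ^2\varepsilon^{5/4}.$$
Set $\pi_n=u_t+p_n$ and $a_n=a_{n-1}+\|q_n\|_2+e(\pi_n)$. Then
$$\|u-w_n-\pi_n\|_2\le a_{n-1}+\|q_n\|_2.$$
Since $r_n=S(u-w_n+b)$ and $S$ is nonexpansive, (3.5) with $y=\pi_n$ gives $\|r_n-\pi_n\|_2\le a_n$. This completes the construction.

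Now (3.5) with $y=u-w_n$ gives $\|u_n-u\|_2\le e(u-w_n)\le a_n$. We have $e(u_t)^2\le4K\alpha^2$. By (2.1) and (2.2),
$$e(p_n)^2\le4\alpha^2+C(\alpha J+\varepsilon^3m_n)TV(p_n)\le Cn^2J^{3/2}\varepsilon^{5/4}.$$
Summing the increments of $a_n$ proves the theorem. □

**Remark 3.1.** Oscillating textures of high contrast, in the sense of Meyer [11], are also allowed away from the edges. Let $u_o=\operatorname{div}\zeta$, with $\|u_o\|_2\le1$, $|\zeta|\le\beta/4$, and $\zeta=0$ on $\{d<\rho/2\}$. By (3.2), inequality (3.1) holds for $b_1+u_o$. Use this in the first step and put $\pi_n=u_t+u_o+p_n$ for $n\ge1$. The same bound follows for the image $u_c+u_t+u_o$, with $K$ the number of nonzero coefficients of $u_t+u_o$.

## 4 Lower bound analysis

### 4.1 The active wavelets

Let $\hat u$ be $u_1$ or $u^*$, and let $v=f-\hat u$. In both cases $|v_\varphi|\le\alpha$, and the detail part is spanned by the *active set*
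$$\mathcal A=\{\varphi\in\mathcal D:|v_\varphi|=\alpha\}.$$

**Lemma 4.1.** *If $\mathbb E\|\hat u-u\|_2^2\le\mathcal R\le\varepsilon$, then*
$$\alpha\ge3\varepsilon\sqrt{\log(1/\varepsilon)},\qquad \mathbb E\,\#\mathcal A\le1+CJ^2\mathcal R/\alpha^2.$$

*Proof.* Put $a=\alpha/\varepsilon$ and $\kappa=J^{-1/2}$, and let $\xi$ be standard normal. The error has coefficients $b_\varphi-v_\varphi$. Hence
$$4^J\,\mathbb P(|\xi|>a+\kappa)\le J\mathcal R/\varepsilon^2. \tag{4.1}$$
This probability is therefore at most $J\varepsilon^5$, which gives the first claim.

Suppose $a\ge8\sqrt J$. Each active $\varphi$ has $|b_\varphi|>\alpha/2$ or an error coefficient of modulus at least $\alpha/2$. Thus $\mathbb E\,\#\mathcal A\le1+4\mathcal R/\alpha^2$.

Suppose $a<8\sqrt J$. Each active $\varphi$ has $|b_\varphi|>\varepsilon(a-\kappa)$ or an error coefficient of modulus at least $\varepsilon\kappa$. The Gaussian hazard rate at $s\ge0$ is at most $1+s$, so
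$$\mathbb P(|\xi|>a-\kappa)\le C\,\mathbb P(|\xi|>a+\kappa).$$
By (4.1), $\mathbb E\,\#\mathcal A\le CJ\mathcal R/\varepsilon^2\le CJ^2\mathcal R/\alpha^2$. □

We record a consequence of the bound on $\alpha$. If $Y\in L^2(\Omega)$ is a $1$-Lipschitz function of $b$, Gaussian concentration gives $\mathbb P(|Y_\varphi-\mathbb EY_\varphi|>s\varepsilon)\le2e^{-s^2/2}$. There are at most $4\varepsilon^{-2}$ wavelets of scale at least $\varepsilon$. So, with probability $1-o(1)$,
$$|Y_\varphi-\mathbb EY_\varphi|\le\tfrac56\alpha\qquad\text{for all wavelets of scale at least }\varepsilon. \tag{4.2}$$

### 4.2 The position of an edge

Let $0<\beta\le\varepsilon^{1/4}$ and $\bar\beta=\max\{\beta,\varepsilon J^3\}$. Define
$$\ell=\big\lceil\bar\beta^{-1/3}\varepsilon^{-2/3}J^{-9}\big\rceil^{-1},\qquad \delta=\frac{\varepsilon^2}{25\ell}\asymp\varepsilon^{4/3}\bar\beta^{-1/3}J^{-9}. \tag{4.3}$$
Let $\Sigma=\{-\delta<x_2<0\}$, and consider the two stripes
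$$u^{(0)}=1_{\{0<x_2<1/2\}},\qquad u^{(1)}=u^{(0)}+1_\Sigma.$$
Both belong to $\mathcal U_0$. We show that an estimator which resembles $Tf$ on $\Sigma$ cannot be accurate for both.

**Proposition 4.1.** *Suppose that, for $f=u^{(0)}+b$ and for $f=u^{(1)}+b$,*
$$\mathbb E\int_\Sigma\big(|\Pi\hat u-\Pi Tf|-2\tau\big)_+\le\delta/200. \tag{4.4}$$
*Then $\mathcal R_0(\hat u)\ge\delta/64$.*

*Proof.* Cut $\Sigma$ into rectangles $\Sigma_i$ of length $\ell$, centered at abscissas $s_i$. Let $\Sigma_i'$ be the part where $|x_1-s_i|<\ell/8$, and let $\Sigma'=\bigcup_i\Sigma_i'$, so that $|\Sigma'|=\delta/4$. For $\omega\in\{0,1\}^{1/\ell}$ put
$$g_\omega=u^{(0)}+\sum_i\omega_i1_{\Sigma_i},\qquad w_\omega=T(g_\omega+b),\qquad w^{(k)}=T(u^{(k)}+b).$$

*Step 1: locality.* We claim that, uniformly in $\omega$,
$$\mathbb E\sum_i\int_{\Sigma_i'}\big(|\Pi w_\omega-\Pi w^{(\omega_i)}|-\tau\big)_+=o(\delta). \tag{4.5}$$
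The data of $w_\omega$ and $w^{(\omega_i)}$ agree on the strip $|x_1-s_i|<\ell/2$. If $\beta<\varepsilon J^3$, then $\ell/\beta\ge cJ^7$, and Lemma 2.1(ii) proves the claim.

Let $\beta\ge\varepsilon J^3$. The sum in (4.5) is at most $\delta$, so we may work on the event $\mathcal G$ for $u_c=u^{(0)}$. Lemma 3.2 applies to every $g_\omega$, with $m=0$. Put $H=\beta\gamma J^2$. For $w=w_\omega$ it gives
$$\big|\{|w-u^{(0)}|>\tau/2\}\cap\{d>H\}\big|\le Ce^{-cJ^2}. \tag{4.6}$$

We next show that the field $z=(z_1,z_2)$ of $w$ is almost vertical near the edges:
$$\int_{d<H}z_1^2\le CH^2/\beta. \tag{4.7}$$
Let $y$ be the continuous function of $x_2$ that equals $u^{(0)}$ on $\{d\ge H\}$ and is affine on the two remaining bands. Near each edge, orient $\nu$ into the stripe. Then $TV(y)=N(y)=2$, so $|\langle b_1,y\rangle|\le\beta\gamma$.

Let $F=\{w>1/2\}$. Lemma 3.2 gives $\|1_F-y\|_{L^1}\le CH$. Testing $D1_F$ with $\chi(d)\nu$ then gives
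$$\operatorname{Per}(F)\ge N(1_F)\ge2-CH.$$
Write $v=g_\omega+b-w$. Since $|v-b_1|\le2$, (3.1) yields
$$\begin{aligned}
\beta\operatorname{Per}(F)-2\beta+\frac\beta{2H}\int_{d<H}(1-z\cdot\nu)&=\langle v,1_F-y\rangle\\
&\le CH+\tfrac\beta2\big[(1+\gamma)\operatorname{Per}(F)-N(1_F)\big]+\beta\gamma.
\end{aligned}$$
Consequently
$$\frac\beta{2H}\int_{d<H}(1-z\cdot\nu)\le CH+\beta\gamma+2\beta-\tfrac\beta2(2-\gamma)(2-CH)\le CH.$$
As $z_1^2\le2(1-z\cdot\nu)$, this proves (4.7).

Now fix $k\in\{0,1\}$. Apply Lemma 2.1(i) to $w_\omega$ and $w^{(k)}$ with
$$\eta=\sum_{i:\,\omega_i=k}\big(1-2|x_1-s_i|/\ell\big)_+^2.$$
Its gradient is horizontal, and $|\nabla\eta|\le4\sqrt\eta/\ell$. Both solutions satisfy (4.6) and (4.7). By the Cauchy-Schwarz inequality,
$$\int\eta\psi\le\frac{C\beta^2}{\ell^2}\int\psi\,|z_1-z_1'|^2\le\frac{C\beta H^2}{\ell^2}+\frac{Ce^{-cJ^2}}{\ell^2}\le\frac{C\delta}J.$$
The last step uses $\beta H^2\asymp\beta^{1/3}\varepsilon^{8/3}J^8\asymp\varepsilon^2\ell/J$. Since $\eta\ge1/2$ on each $\Sigma_i'$ with $\omega_i=k$, (4.5) follows.

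*Step 2: indistinguishability.* Let $\omega$ be uniform and independent of $b$, and put $\hat w_\omega=T(Q_Jg_\omega+b)$. Changing $\omega_i$ shifts the mean of the Gaussian data by at most $\sqrt{\ell\delta}=\varepsilon/5$. The two laws therefore assign probabilities that differ by at most $1/10$ to any event. Hence
$$\mathbb E\int_{\Sigma_i'}|\Pi\hat w_\omega-\omega_i|\ge0.45\,|\Sigma_i'|.$$
By (2.2), $\int_\Sigma|\hat w_\omega-w_\omega|\le C\sqrt\delta\,\varepsilon^{3/2}=o(\delta)$. Sum over $i$, and use (4.5) and then (4.4):
$$\frac12\sum_{k=0}^1\mathbb E\int_{\Sigma'}\big|\Pi\hat u(u^{(k)}+b)-k\big|\ge\big(0.45-3\tau-0.02-o(1)\big)|\Sigma'|\ge\frac{|\Sigma'|}4.$$
Since $u^{(k)}=k$ on $\Sigma'$, the Cauchy-Schwarz inequality gives $\mathcal R_0(\hat u)\ge|\Sigma'|/16$. □

### 4.3 The first iterate

**Theorem 4.1.** *Every estimator satisfies $\mathcal R_K(\hat u)\ge cK\varepsilon^2$. Moreover, for all $\alpha$ and $\beta$,*
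$$\mathcal R_K(u_1)\ge J^{-C}\big(\varepsilon^{5/4}+K\varepsilon^2\big).$$

*Proof.* For $K\ge1$, choose $K$ wavelets of one level $j$ with $4^j\asymp K$, and give them independent random coefficients $\pm\varepsilon$. These images are bounded by $C\varepsilon\sqrt K\le\varepsilon^{1/4}$, so they lie in $\mathcal U_K$. Each coefficient has Bayes risk at least $c\varepsilon^2$. This proves the first claim.

It remains to show that $\mathcal R_0(u_1)\ge J^{-C}\varepsilon^{5/4}$. Let $u$ be one of the stripes. We may assume that its risk is at most $2\varepsilon^{5/4}$. Lemma 4.1 then gives $\mathbb E\,\#\mathcal A\le CJ^2\varepsilon^{-3/4}$.

Assume first that $\beta\le1$, and put $g=\mathbb E(f-Tf)=u-\mathbb Ew_1$. We have $g=p+q$ with
$$\|p\|_\infty\le C\beta,\qquad \|q\|_2^2\le\begin{cases}C\beta\gamma,&\beta\ge\varepsilon J^3,\\ 4\beta,&\beta<\varepsilon J^3.\end{cases}$$
The first case follows by averaging Corollary 3.1. For the second, let $y=(f-Tf)-(b-Tb)$. Then $\mathbb Ey=g$, and firm nonexpansiveness with (2.3) gives $\|y\|_2^2\le\langle y,u\rangle\le4\beta$.

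Apply (4.2) to $Y=f-Tf$. Since $r_1=SY$, with probability $1-o(1)$ we have $|(r_1)_\varphi|\le|g_\varphi|$ at all scales at least $\varepsilon$. Let $M_j$ be the sum of $|(r_1)_\varphi|$ over the $O(2^j)$ wavelets in $\mathcal W_j$ that meet $\{|x_2|\le2^{-j}\}$. On this event,
$$M_j\le C\big(\beta+2^{j/2}\|q\|_2\big)\qquad(2^{-j}\ge\varepsilon). \tag{4.8}$$
Note that $r_1$ has mean zero. For $L\ge\varepsilon$, let $r'$ be its part at scales at least $L$. Then $r_1=r'$ except over a set of abscissas of measure at most $CL\,\#\mathcal A$.

*Case 1: $\beta\le\varepsilon^{1/4}$.* Take $L=\varepsilon J^5$. The exceptional abscissas have expected measure $o(1)$. Since $\|q\|_2^2\le C\varepsilon J^3$, (4.8) gives
$$\int_0^1\sup_{|x_2|\le\delta}|r'|\,dx_1\le C\sum_{2^{-j}\ge L}M_j\le C(\beta J+J^{-1})=o(1).$$
As $|\Pi u_1-\Pi Tf|\le\min\{|r_1|,1\}$, condition (4.4) holds. Proposition 4.1 gives $\mathcal R_0(u_1)\ge\delta/64\ge c\varepsilon^{5/4}J^{-9}$.

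*Case 2: $\varepsilon^{1/4}<\beta\le1$.* Take $u=u^{(0)}$. Then $u-\frac12=\partial_2\zeta$ for a periodic function with $|\zeta|\le\frac18$. On $F=\{w_1>1-\beta/4\}$ we have $u-w_1\le\beta(u-\frac12)-\beta/4$. So on $\mathcal G$, (3.3) gives
$$\tfrac14\beta\operatorname{Per}(F)\le\tfrac18\beta\operatorname{Per}(F)-\big(\tfrac14-J^{-1}\big)\beta|F|.$$
Hence $|F|=0$, and by symmetry $\beta/4\le w_1\le1-\beta/4$. Thus $u-w_1$ is at least $\beta/4$ above the edge $x_2=0$ and at most $-\beta/4$ below it.

Take $L=\varepsilon^{3/4}J^{-3}$ and $h=LJ^{-3/\theta}$. The exceptional abscissas again have expected measure $o(1)$. Now $\|q\|_2^2\le CJ^2\varepsilon^{5/4}$, so $M_j\le C\beta J^{5/2}$ at scales at least $L$. By Hölder continuity,
$$\int_0^1\sup_{0<x_2<h}|r'(x_1,x_2)-r'(x_1,-x_2)|\,dx_1\le C\sum_{2^{-j}\ge L}M_j(2^jh)^\theta=o(\beta).$$
Consider the error $u_1-u=r_1-(u-w_1)$. With probability $1-o(1)$, for at least half of the abscissas, its values at $(x_1,\pm x_2)$ differ by at least $\beta/4$ for almost all $0<x_2<h$. Hence the risk is at least $c\beta^2h\ge J^{-C}\varepsilon^{5/4}$.

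*Case 3: $\beta>1$.* Take $u=u^{(0)}$. When $\max|b_\varphi|\le4\varepsilon\sqrt J$, (2.1) gives $\langle f-\int f,y\rangle\le(\frac18+o(1))TV(y)$. Then $Tf=\int f$ for all $\beta\ge1$. So the risk differs from that for $\beta=1$ by $O(\varepsilon^6)$, and Case 2 applies. □

### 4.4 The minimizer

We come to the main result.

**Theorem 4.2.** *(i) For all $\alpha\in(0,\infty]$, $\beta>0$ and $0\le K\le1/\varepsilon$,*
$$\mathcal R_K(u^*)\ge J^{-C}\varepsilon^{8/7}(K+1)^{1/7}.$$

*(ii) For $\alpha=\infty$ and $\beta=\varepsilon^{4/7}$, we have $\mathcal R_0(u^*)\le CJ^2\varepsilon^{8/7}$.*

*(iii) For the parameters of Theorem 3.1, we have $\mathcal R_0(u^*)\ge J^{-C}\varepsilon$.*

*Proof.* Part (ii) follows from Corollary 3.1 with $m=0$. For (i) and (iii), write $\mathcal R=\mathcal R_K(u^*)$. We may assume $\mathcal R\le\varepsilon$, so that Lemma 4.1 applies and $\alpha\ge\varepsilon$.

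*Step 1: reduction to $\beta\le C_2\alpha J$.* Let $\alpha<\infty$, and put $w=\int f$, $r=S(f-w)$ and $v=f-w-r$. Then $v$ has mean zero and $|v_\varphi|\le\alpha$. At levels $j\ge J$ we also have $|v_\varphi|\le C2^{-j}$. By (2.1),
$$\langle v,y\rangle\le C_2\alpha J\,TV(y)\qquad\text{for all }y\in BV(\Omega).$$
So $(r,w)$ is a minimizer for every $\beta\ge C_2\alpha J$. We may therefore replace $\beta$ by $\min\{\beta,C_2\alpha J\}$ without changing $u^*$.

*Step 2: the bias.* We show that
$$\mathcal R\ge c(K+1)\beta^2/J^2\qquad\text{if }\beta\ge\varepsilon J^3. \tag{4.9}$$
Put $\mu=\min\{\alpha,\beta\}\ge c\beta/J$ and $v=f-u^*$. By the optimality conditions and (2.1), for every $j$,
$$Z:=\langle v,u^*\rangle=\alpha\sum_\varphi|r^*_\varphi|+\beta\,TV(w^*)\ge c\mu\sum_{\varphi\in\mathcal W_j}|u^*_\varphi|.$$
As $v$ has mean zero, $Z=\langle u-u^*+b,\,u^*-\int u^*\rangle$. When $\max|b_\varphi|\le4\varepsilon\sqrt J$, the noise term is at most $C\varepsilon J^{3/2}Z/\mu\le Z/2$. Hence, with probability $1-o(1)$,
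$$\mu\sum_{\varphi\in\mathcal W_j}|u^*_\varphi|\le C\|u^*-u\|_2\|u^*\|_2. \tag{4.10}$$

For $K=0$, take $u=u^{(0)}$ and let $I$ consist of one fixed wavelet with $u_\varphi\ne0$. For $K\ge1$, let $I$ consist of $K$ wavelets of a level with $4^j\asymp K$, and take $u=c\varepsilon^{1/4}K^{-1/2}\sum_{\varphi\in I}\varphi\in\mathcal U_K$. In both cases
$$\sum_{\varphi\in I}|u_\varphi|\ge c\sqrt{\#I}\,\|u\|_2,\qquad \|u\|_2^2\ge c\sqrt\varepsilon.$$
Since $\mathcal R\le\varepsilon$, Markov's inequality shows that $\|u^*-u\|_2=o(\|u\|_2)$ with probability $1-o(1)$. Then (4.10) gives $\|u^*-u\|_2\ge c\mu\sqrt{\#I}$, which proves (4.9).

In particular $\beta\le CJ\sqrt\varepsilon$ in all cases, so Section 4.2 is available.

*Step 3: the coarse part of $r^*$.* Let $u$ be one of the two stripes, and let $\alpha<\infty$. Let $\tilde u$ and $\tilde v=b-\tilde u$ be the output and the residual of (1.2) for the data $b$. The optimality conditions give
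$$\langle v-\tilde v,w^*\rangle\ge0,\qquad \langle v-\tilde v,\tilde u\rangle\le0.$$
Since $u^*-\tilde u=u-(v-\tilde v)$, it follows that
$$\sum_\varphi\big(\alpha-|\tilde v_\varphi|\big)|r^*_\varphi|\le\langle v-\tilde v,r^*\rangle\le\langle v-\tilde v,u^*-\tilde u\rangle\le\langle v-\tilde v,u\rangle\le4\beta.$$
Every term on the left is nonnegative. The map $b\mapsto\tilde v$ is odd and $1$-Lipschitz, so (4.2) applies with mean zero. With probability $1-o(1)$, therefore,
$$\sum_{\text{scale}\ \ge\ \varepsilon}|r^*_\varphi|\le24\beta/\alpha\le CJ. \tag{4.11}$$

*Step 4: the edge.* We show that
$$\mathcal R\ge J^{-C}\varepsilon^{4/3}\bar\beta^{-1/3}. \tag{4.12}$$
For $\alpha=\infty$ this is Proposition 4.1. Since $\bar\beta\ge\varepsilon$, it is also immediate if $\mathcal R\ge\bar\beta J^{-11-2/\theta}$. Assume that neither is the case.

Put $R=\bar\beta J^2$ and $L=RJ^{2/\theta}$, and let $B(s)$ be the ball of radius $R$ about $(s,0)$. Call $s$ *good* if the oscillation of $r^*$ on $B(s)$ is at most $\tau/2$.

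The set of $s$ for which $B(s)$ meets an active wavelet of scale below $L$ has measure at most $CL\,\#\mathcal A$. Since $\alpha\ge c\bar\beta/J^3$, Lemma 4.1 bounds its expected measure by
$$CL+CJ^{10+2/\theta}\mathcal R/\bar\beta=o(1).$$
Let $r'$ be the part of $r^*$ at scales at least $L$. On the event (4.11), Hölder continuity gives
$$\int_0^1\operatorname{osc}_{B(s)}r'\,ds\le C(R/L)^\theta\sum_{\text{scale}\ \ge\ L}|r^*_\varphi|\le C/J.$$
So, with probability $1-o(1)$, the abscissas that are not good have measure $o(1)$.

Let $s$ be good and put $a=r^*(s,0)$. Then $w^*+a=T(f-r^*+a)$. On $B(s)$ these data differ from $f$ by at most $\tau/2$, and $|u^*-(w^*+a)|\le\tau/2$. By Lemma 2.1(ii), the integral of $(|\Pi u^*-\Pi Tf|-2\tau)_+$ over the concentric ball of radius $R/2$ is at most $2e^{-cJ^2}$.

The part of $\Sigma$ with good abscissas is covered by $O(1/R)$ such balls. On the rest of $\Sigma$ the integrand is at most $1$. Hence the left side of (4.4) is $o(\delta)$, and Proposition 4.1 proves (4.12).

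*Step 5: conclusion.* If $\beta<\varepsilon J^3$, then (4.12) gives $\mathcal R\ge J^{-C}\varepsilon$. This implies (i), because $K\le1/\varepsilon$. It also proves (iii), since there Step 1 reduces $\beta$ to $4C_2\varepsilon J^{3/2}$.

If $\beta\ge\varepsilon J^3$, multiply (4.9) by the sixth power of (4.12). This gives $\mathcal R^7\ge J^{-C}(K+1)\varepsilon^8$, which is (i). □

## 5 Conclusions

On the classes $\mathcal U_K$, the three-step procedure behind the hybrid model can be more accurate than the model itself by a power of the noise level. The table gives the optimally tuned worst-case risks, up to logarithms.

| Class | First iterate $u_1$ | Minimizer $u^*$ |
|---|---|---|
| $K=0$ | $\varepsilon^{5/4}$ | $\varepsilon^{8/7}$ |
| $K\asymp\varepsilon^{-3/4}$ | $\varepsilon^{5/4}$ (minimax) | at least $\varepsilon^{29/28}$ |

For $K=0$ the wavelet term in (1.2) does not improve the exponent of the minimizer at all. With the parameters of Theorem 3.1, every fixed iterate achieves $\varepsilon^{5/4}$, while the limit does no better than $\varepsilon$.

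These statements are asymptotic, and the gain uses $\beta\gg\alpha$. The experiments in [17] take comparable values of the two parameters, so our results do not explain them. We have not treated corners, smooth shading of fixed amplitude, or data-dependent parameters. We also do not know whether a later iterate, with other parameters, can improve on the exponent $5/4$.

## References

[1] L. Ambrosio, N. Fusco and D. Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, 2000.

[2] F. Andreu-Vaillo, V. Caselles and J. M. Mazón, Parabolic Quasilinear Equations Minimizing Linear Growth Functionals, Birkhäuser, 2004.

[3] E.-M. Brinkmann, M. Burger, J. Rasch and C. Sutour, Bias-reduction in variational regularization, arXiv:1606.05113.

[4] A. Chambolle, V. Duval, G. Peyré and C. Poon, Geometric properties of solutions to the total variation denoising problem, arXiv:1602.00087.

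[5] S. Chatterjee and S. Goswami, New risk bounds for 2D total variation denoising, arXiv:1902.01215.

[6] M. del Álamo, H. Li and A. Munk, Frame-constrained total variation regularization for white noise regression, arXiv:1807.02038.

[7] D. L. Donoho, De-noising by soft-thresholding, IEEE Trans. Inform. Theory, 41 (1995), 613–627.

[8] D. L. Donoho, Wedgelets: nearly minimax estimation of edges, Ann. Statist., 27 (1999), 859–897.

[9] J.-C. Hütter and P. Rigollet, Optimal rates for total variation denoising, arXiv:1603.09388.

[10] A. P. Korostelev and A. B. Tsybakov, Minimax Theory of Image Reconstruction, Springer, 1993.

[11] Y. Meyer, Oscillating Patterns in Image Processing and Nonlinear Evolution Equations, American Mathematical Society, 2001.

[12] S. Osher, M. Burger, D. Goldfarb, J. Xu and W. Yin, An iterative regularization method for total variation-based image restoration, Multiscale Model. Simul., 4 (2005), 460–489.

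[13] F. Otto, M. Palmieri and C. Wagner, On minimizing curves in a Brownian potential, arXiv:2503.12471.

[14] L. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, Phys. D, 60 (1992), 259–268.

[15] A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

[16] J. W. Tukey, Exploratory Data Analysis, Addison-Wesley, 1977.

[17] T. Zeng, X. Li and M. Ng, Alternating minimization method for total variation based wavelet shrinkage model, Commun. Comput. Phys., 8 (2010), 976–994.

[18] T. Zhang, Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising, arXiv:2611.40270.
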